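# A direct proof of the necessary conditions for infinite horizon optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the normal maximum principle with sensitivity relations of Basco, Cannarsa and Frankowska. The assumptions are theirs: data measurable in time and locally Lipschitz in the state, a relaxed inward pointing condition, a value function locally Lipschitz in the state at large integer times, and an interior initial state. The proof rests on Ekeland's principle and the Hamilton–Jacobi inequality, and uses no finite horizon maximum principle. The statement needs one correction: at boundary points, the sets in the sensitivity relations must be convexified. An example shows that the theorem as printed, without these convex hulls, is false.

*Key words and phrases.* Infinite horizon, state constraints, value function, maximum principle, sensitivity relations.

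## 1. Introduction

Let $\mathscr B_\infty$ be the problem of minimizing
$$\int_{t_0}^\infty L(t,x(t),u(t))\,dt$$
subject to
$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t_0)=x_0,\qquad x(t)\in A\ \text{ for all }t\ge t_0. \tag{1}$$
Here $A\subset\mathbb R^n$ is nonempty and closed, and $U:[0,\infty)\rightrightarrows\mathbb R^m$ is measurable with nonempty closed values. The infimum, taken to be $+\infty$ if (1) has no solution, is the value function $V(t_0,x_0)$. A *process* on an interval is a pair $(x,u)$ satisfying the first two conditions in (1). It is *feasible* if $x$ stays in $A$.

Sensitivity relations identify the co-state with a generalized gradient of $-V$. For nonsmooth finite horizon problems they are due to Clarke and Vinter [8] and Vinter [15]. State constraints were treated in [6], [4], [10] and, in the form closest to ours, by Bettiol, Frankowska and Vinter [3]. For maximum principles with state constraints on an infinite horizon see [13], [14].

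Basco, Cannarsa and Frankowska [2, Theorem 4.2] obtained on an infinite horizon the normal maximum principle, both sensitivity relations and an initial transversality condition. Their proof, the only one we know, applies the main theorem of [3] to a sequence of Mayer problems in $\mathbb R^{n+1}$. It then bounds the resulting measures and passes to the limit. The theorem of [3] depends in turn on neighbouring feasible trajectory estimates and on the necessary conditions for state constrained differential inclusions.

Here we prove the result from textbook facts alone, under the assumptions of [2], which are recalled in Sections 3 and 4. **One change in the statement is unavoidable.** In [2] the sensitivity relations are printed with sets $\partial_x^0V$ and $\partial^0V$, defined in (6) below, which need not be convex on $\partial A$. In that form the theorem is false (Section 5). We prove it with the convex hulls of these sets, and with every other conclusion unchanged. As we recall it, [3] takes the convex hull after the limit, so the discrepancy may be only one of transcription. We have not verified this, and nothing below depends on it.

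The proof has two main ideas. The first is to aim at the single inclusion
$$\big(\langle q(t),\bar x'(t)\rangle-L(t,\bar x(t),\bar u(t)),\,-q(t)\big)\in\operatorname{co}\Big\{\lim_i\nabla V(t,y_i):\ y_i\to\bar x(t),\ y_i\in\operatorname{int}A\Big\},$$
where $(\bar x,\bar u)$ is optimal and $q$ is the co-state. By the Hamilton–Jacobi inequality, this gives the maximality condition and both sensitivity relations at once. The second is to replace all constraints on the arc by quadratic penalties. The approximate co-states are then absolutely continuous and explicit, and their properties follow from Fermat's rule in finite dimensions. The measure appears only in the final limit, which also sends the horizon to infinity.

Several devices are borrowed. Perturbing the velocity and the speed of time, at a price given by a support function of gradients of $V$, comes from [8], [15] and is also the basis of [3], [4]. Decoupling the arc from the point where the dynamics are evaluated goes back to Clarke [7] and to Vinter and Zheng [16]. Lemma 3.2 is a version of the estimate of Frankowska and Mazzola [10], for which we include a short proof. Bounding the multiplier by means of an inward vector field is the idea of [2, Lemma 3.4], after [6].

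Section 2 collects the standard tools. Section 3 establishes the Lipschitz continuity of $V$ and the Hamilton–Jacobi inequality, and Section 4 proves the theorem. Section 5, which the proof does not use, contains the counterexample.

## 2. Preliminaries on nonsmooth analysis

We write $B(x,r)$ for a closed ball, $\mathbb B=B(0,1)$, $d_A$ for the distance to $A$, and $|E|$ for the Lebesgue measure of $E$. Limits of sets are in Kuratowski's sense. The limiting normal cone is $N_E$, the limiting subdifferential is $\partial\varphi$, and $\partial^+\varphi=-\partial(-\varphi)$. For closed $E$ and locally Lipschitz $\varphi$, these maps have closed graphs. If $b$ is a point of $A$ nearest to $x$, then $x-b\in N_A(b)$. Fermat's rule states that if $z$ is a local minimizer of $\varphi+\delta|\cdot-z|$ on $E$, then
$$0\in\partial\varphi(z)+N_E(z)+\delta\mathbb B .$$
All this can be found in [12].

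For $a\in A$ set
$$\rho_a(e)=\max\{\langle n,e\rangle: n\in N_A(a),\ |n|=1\},$$
with $\rho_a=-\infty$ if $a\in\operatorname{int}A$. This function is upper semicontinuous in $(a,e)$. For $a\in\partial A$ it is sublinear and $1$-Lipschitz in $e$.

Call $e$ *inward at $a$* if $\rho_a(e)<0$. The inward vectors form the interior of Clarke's tangent cone. If there are any, their polar cone is $\overline{\operatorname{co}}\,N_A(a)$. By a theorem of Rockafellar ([11], [12, Theorem 6.36]), for each compact set $D$ of vectors inward at $a$ there is $r>0$ such that
$$b+\lambda(D+r\mathbb B)\subset\operatorname{int}A\qquad\forall\,b\in A\cap B(a,r),\ \lambda\in(0,r]. \tag{2}$$

By Carathéodory's theorem, a decreasing sequence of nonempty bounded sets $X_j\subset\mathbb R^N$ satisfies
$$\bigcap_j\overline{\operatorname{co}}\,X_j=\operatorname{co}\bigcap_j\overline{X_j}. \tag{3}$$

We use the measurable selection and projection theorems freely, as well as two further results (see [1]).

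*Aumann's theorem.* If $\Gamma$ is a bounded measurable map with nonempty compact values in $\mathbb R^n$, defined on a set $E\subset\mathbb R$ of finite measure, then $\int_E\operatorname{co}\Gamma=\int_E\Gamma$.

*Ekeland's principle* [9]. If $J$ is continuous on a complete metric space and $J(\bar z)\le\inf J+\delta^2$, then some $z$ with $d(z,\bar z)\le\delta$ minimizes $J+\delta\,d(\cdot,z)$.

## 3. The value function

Put $F(t,x)=\{(f(t,x,u),L(t,x,u)):u\in U(t)\}$ and
$$\mathcal H(t,x,p)=\sup\{\langle p,v\rangle-\ell:(v,\ell)\in F(t,x)\}.$$
The assumptions of [2] are the following.

**Hypothesis (h):**

- $f(\cdot,x,\cdot)$ and $L(\cdot,x,\cdot)$ are Lebesgue–Borel measurable, and for a.e. $t$ all the sets $F(t,x)$ are closed;
- for a.e. $t$, all $x$ and all $u\in U(t)$, $|f|\le\beta(t)(1+|x|)$ and $|L|\le\beta(t)\Psi(|x|)$, with $\beta\in L^\infty_{\rm loc}$ and $\Psi$ nondecreasing;
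- for each $R$ there is $c_R\in L^1_{\rm loc}$ such that $(f,L)(t,\cdot,u)$ is $c_R(t)$-Lipschitz on $B(0,R)$ for a.e. $t$ and all $u\in U(t)$;
- (IPC′) for each $(\tau,a)\in[0,\infty)\times\partial A$ there is a null set $\mathcal N$ such that, with limits taken as $(t,x)\to(\tau,a)$, $t\notin\mathcal N$, every $v\in\operatorname{Lim\,sup}f(t,x,U(t))$ with $\rho_a(v)\ge0$ admits $w\in\operatorname{Lim\,inf}\operatorname{co}f(t,x,U(t))$ with $\rho_a(w-v)<0$;
- $\lim_{T\to\infty}\int_{t_0}^TL\,dt$ exists along every feasible process, and $V>-\infty$.

One may also read (IPC′) in [2] as a condition on $F$ and $A\times\mathbb R$. Since $L$ is locally bounded, that reading implies ours.

Splitting and concatenating feasible processes gives the dynamic programming principle
$$V(s,y)=\inf\Big\{\int_s^TL\,dt+V(T,x(T)):\ (x,u)\text{ feasible on }[s,T],\ x(s)=y\Big\}. \tag{4}$$
An optimal process attains this infimum.

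**Lemma 3.1.** *Assume* (h). *Let $(\tau,a)\in[0,\infty)\times\partial A$ and $\rho=\rho_a$. There is $\varepsilon>0$ such that, for a.e. $t$ near $\tau$ and all $x$ near $a$, each $v\in f(t,x,U(t))$ with $\rho(v)>-\varepsilon$ admits $w\in\operatorname{co}f(t,x,U(t))$ with*
$$\rho(w-v)\le-\varepsilon\qquad\text{and}\qquad\rho(w)\le-\varepsilon .$$
*In particular, there are inward vectors at every point of $A$.*

*Proof.* Suppose the first inequality cannot be achieved for any $\varepsilon$ and any neighbourhood. Then it fails with $\varepsilon=1/i$ at some $(t_i,x_i,v_i)\to(\tau,a,v)$, with $t_i$ outside the exceptional null sets, and $\rho(v)\ge0$. By (IPC′) there are $w_i\in\operatorname{co}f(t_i,x_i,U(t_i))$ with $\lim\rho(w_i-v_i)<0$, a contradiction.

Among the $w$ satisfying the first inequality, choose one that minimizes $\rho$. Write $w=\sum\lambda_iv_i$ as a convex combination of velocities, with $\lambda_i>0$. If $\rho(v_i)>-\varepsilon$ for some $i$, replace $v_i$ by a $w_i$ with $\rho(w_i-v_i)\le-\varepsilon$. This lowers both $\rho(w-v)$ and $\rho(w)$, which is impossible. Hence $\rho(v_i)\le-\varepsilon$ for all $i$, and $\rho(w)\le-\varepsilon$. □

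**Lemma 3.2.** *Assume* (h). *For each $(\tau,a)\in[0,\infty)\times A$ there are $r,K>0$ with the following property. Let $(x,u)$ be a process on $[s,s']\subset[\tau-r,\tau+r]$ with $x(s)\in A\cap B(a,r)$, and let $\delta>0$ satisfy $d_A(x(\cdot))\le\delta$. Then there is a feasible process $(y,\tilde u)$ on $[s,s']$ with $y(s)=x(s)$ and $|\{\tilde u\ne u\}|\le K\delta$.*

*Proof.* If $a\in\operatorname{int}A$, take $r$ small and $\tilde u=u$. Otherwise take $\rho,\varepsilon$ from Lemma 3.1 and $K=4/\varepsilon$. Near $(\tau,a)$, let $M\ge\varepsilon$ bound $|f|$ and let $c(t)$ be its Lipschitz modulus. For small $r$, all the arcs below stay in this neighbourhood and in that of Lemma 3.1, and $\gamma=\int_s^{s'}c$ satisfies $2M\gamma e^\gamma\le\varepsilon/4$.

Let $E$ be the initial portion of $E_0=\{t:\rho(x'(t))>-\varepsilon\}$ of measure $\min(|E_0|,K\delta)$, and put $m(t)=|E\cap[s,t]|$. On $E$ select measurably $w(t)$ as in Lemma 3.1 for $(t,x(t),x'(t))$. Off $E$ put $w=x'$ and $\tilde u=u$.

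Fix $\kappa\in(0,1)$ with $2M(1-\kappa)/\kappa\le\varepsilon/4$. Cut $E$ into the pieces on which $\kappa^{j+1}|E|<m(t)\le\kappa^j|E|$, $j\ge0$. By Aumann's theorem, we can choose $\tilde u$ on each piece so that $f(\cdot,x,\tilde u)$ and $w$ have the same integral over it. At any time at most one piece is incomplete, so
$$\Big|\int_s^t\big(f(\cdot,x,\tilde u)-w\big)\Big|\le\frac\varepsilon4\,m(t).$$
Let $y$ be the trajectory of $\tilde u$ from $x(s)$. Gronwall's lemma gives $|y(t)-x(t)|\le2Me^\gamma m(t)$. Therefore
$$\Big|y(t)-x(s)-\int_s^tw\Big|\le\frac\varepsilon2\,m(t).$$

Fix $t>s$. If $m(t)<K\delta$, then $\rho(w)\le-\varepsilon$ a.e. on $[s,t]$, and we put $b=x(s)$, $\lambda=t-s$. If $m(t)=K\delta$, we put $\lambda=m(t)$ and let $b\in A$ be nearest to $x(t)$. In this case $|x(t)-b|\le\varepsilon\lambda/4$ and
$$x(s)+\int_s^tw=x(t)+\int_{E\cap[s,t]}(w-x').$$
In both cases $y(t)\in b+\lambda D$, where $D=\{e:\rho(e)\le-\varepsilon/4,\ |e|\le3M\}$. Since $\lambda$ and $|b-a|$ are $O(r)$, (2) gives $y(t)\in A$ when $r$ is small. □

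**Proposition 3.3.** *Assume* (h), *and let $V(i,\cdot)$ be locally Lipschitz on $A$ for all large $i\in\mathbb N$. Then $V$ is locally Lipschitz on $[0,\infty)\times A$. Moreover, on a Borel set $G$ of full measure in $(0,\infty)\times\operatorname{int}A$, $V$ is differentiable and*
$$\partial_tV(t,y)\ge\mathcal H(t,y,-\nabla_xV(t,y)). \tag{5}$$

*Proof.* Fix a large integer $T$ and $R>0$. Up to time $T$, processes starting in $B(0,R)$ stay in a ball $B(0,R')$. By compactness, there are a constant $K$ and a finite partition of $[0,T]$ such that Lemma 3.2 applies within each partition interval, from every state in $A\cap B(0,R')$. Applying it successively with $\delta$ large shows that feasible processes on $[s,T]$ start from every $y\in A\cap B(0,R)$.

Let $(x,u)$ be feasible on $[s,T]$, and let $x(s),y\in A\cap B(0,R)$. We build a feasible $(\tilde x,\tilde u)$ from $y$, one interval at a time. On an interval starting at $s'$, the trajectory of $u$ from $\tilde x(s')$ stays within $\delta=C|\tilde x(s')-x(s')|$ of $x$, and hence of $A$. If $\delta>0$, we correct it by Lemma 3.2. After finitely many steps, Gronwall's lemma gives
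$$\|\tilde x-x\|_\infty+|\{\tilde u\ne u\}|\le C|y-x(s)|.$$
The corresponding costs in (4) thus differ by at most $C|y-x(s)|$. So $V(s,\cdot)$ is finite and Lipschitz on bounded subsets of $A$, uniformly in $s\le T$. On an interval $[s,s']$, the displacement and the running cost of a process are $O(s'-s)$. Hence (4) also gives Lipschitz continuity in time.

Now fix $y\in\operatorname{int}A$. Choose controls $u_i$ such that the points $(f,L)(t,y,u_i(t))$ are dense in $F(t,y)$ for a.e. $t$. Let $t$ be a Lebesgue point of all these functions, and suppose $V$ is differentiable at $(t,y)$. The trajectory of $u_i$ from $(t,y)$ is feasible for a short time, so (4) yields
$$\partial_tV(t,y)+\langle\nabla_xV(t,y),f(t,y,u_i(t))\rangle+L(t,y,u_i(t))\ge0 .$$
Density gives (5) at $(t,y)$. The theorems of Rademacher and Fubini complete the proof. □

## 4. The infinite horizon problem

As in [2], define
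$$\partial_x^0V(t,x)=\operatorname*{Lim\,sup}_{\substack{x'\to x\\ x'\in\operatorname{int}A}}\operatorname{co}\partial_xV(t,x'),\qquad
\partial^0V(t,x)=\operatorname*{Lim\,sup}_{\substack{(t',x')\to(t,x)\\ x'\in\operatorname{int}A}}\operatorname{co}\partial V(t',x'). \tag{6}$$

**Theorem 4.1.** *Assume* (h), *and let $V(i,\cdot)$ be locally Lipschitz on $A$ for all large $i\in\mathbb N$. Then $V$ is locally Lipschitz on $[0,\infty)\times A$.*

*Let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)\in[0,\infty)\times\operatorname{int}A$, and write $\bar\ell(t)=L(t,\bar x(t),\bar u(t))$. There exist $p\in W^{1,1}_{\rm loc}(t_0,\infty;\mathbb R^n)$, a nonnegative Borel measure $\mu$ on $[t_0,\infty)$ and a Borel function $\nu$ such that, with*
$$q=p+\eta,\qquad\eta(t_0)=0,\qquad\eta(t)=\int_{[t_0,t]}\nu\,d\mu\quad(t>t_0),$$
*the following hold:*

(i) $\nu(t)\in\overline{\operatorname{co}}\,N_A(\bar x(t))\cap\mathbb B$ *for $\mu$-a.e. $t$;*

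(ii) $p'(t)\in\operatorname{co}\{r:(r,q(t),-1)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\bar x'(t),\bar\ell(t))\}$ *for a.e. $t$;*

(iii) $-p(t_0)\in\partial_x^+V(t_0,x_0)$, *and* $-q(t)\in\operatorname{co}\partial_x^0V(t,\bar x(t))$ *for a.e. $t$;*

(iv) $\langle q(t),\bar x'(t)\rangle-\bar\ell(t)=\mathcal H(t,\bar x(t),q(t))$ *for a.e. $t$;*

(v) $(\mathcal H(t,\bar x(t),q(t)),-q(t))\in\operatorname{co}\partial^0V(t,\bar x(t))$ *for a.e. $t$.*

**Remark 1.** This is [2, Theorem 4.2] with "co" inserted in (iii) and (v). The insertion changes nothing when $\bar x(t)\in\operatorname{int}A$, since the sets (6) are then Clarke's generalized gradients.

The first assertion is Proposition 3.3. For the rest, we keep the assumptions of the theorem and fix three objects.

First, let $c\in L^1_{\rm loc}$, $c\ge1$, be such that $F(t,\cdot)$ is $c(t)$-Lipschitz on $B(\bar x(t),1)$ for a.e. $t$.

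Second, for $0<\varepsilon<1$ put
$$S_\varepsilon(t)=\overline{\operatorname{co}}\,\{\nabla V(t,y):(t,y)\in G,\ |y-\bar x(t)|<\varepsilon\}\subset\mathbb R^{1+n}.$$
These sets are uniformly bounded on bounded time intervals. They are nonempty for a.e. $t$, because $A$ is the closure of its interior by (2). Their support function $\sigma_\varepsilon(t,\cdot)$ is measurable in $t$, by the projection theorem.

Third, inward vectors exist at each point, form a convex set, and remain inward at nearby points. Given $T>t_0$, a partition of unity therefore yields $e\in C^1([t_0,T];\mathbb R^n)$ with $e(t)$ inward at $\bar x(t)$. By (2) and compactness, there is $r>0$ such that
$$b+\lambda B(e(t),r)\subset\operatorname{int}A\quad\text{and}\quad\rho_b(e(t))\le-r \tag{7}$$
whenever $t\in[t_0,T]$, $b\in A\cap B(\bar x(t),r)$ and $0<\lambda\le r$.

**Lemma 4.2.** *For $T>t_0$ and all small $\varepsilon>0$ there are $p,\eta\in W^{1,1}(t_0,T;\mathbb R^n)$ with $\eta(t_0)=0$ such that, setting $q=p+\eta$:*

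(a) $-p(t_0)\in\partial_x^+V(t_0,a)+\varepsilon\mathbb B$ *for some $a\in B(x_0,\varepsilon)$;*

(b) *for a.e. $t$, $|p'(t)|\le8c(t)(1+|q(t)|)$, and $\eta'(t)\in N_A(b)$ for some $b\in A\cap B(\bar x(t),\varepsilon)$;*

(c) *for $t$ outside a set of measure at most $\varepsilon$, there are $\theta\in[-\varepsilon,\varepsilon]$ and $(y,v,\ell)\in\operatorname{Gr}F(t,\cdot)$ within $\varepsilon$ of $(\bar x(t),\bar x'(t),\bar\ell(t))$ such that*
$$\big(p'(t),(1+\theta)q(t),-(1+\theta)\big)\in N_{\operatorname{Gr}F(t,\cdot)}(y,v,\ell)+\varepsilon\mathbb B,$$
$$\big(\langle q(t),v\rangle-\ell,\,-q(t)\big)\in S_\varepsilon(t)+\varepsilon\mathbb B .$$

*Proof.* Take $\varepsilon<\min(r,1)$ with $B(x_0,\varepsilon)\subset\operatorname{int}A$, and write $\sigma=\sigma_\varepsilon$. Let $K(t)$ be the compact set of all $\zeta=(y,v,\ell,\theta,w)$ with
$$|y-\bar x(t)|\le1,\qquad(v,\ell)\in F(t,y),\qquad|\theta|\le1,\qquad|w|\le1 .$$
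Let $Z$ consist of the pairs $z=(a,\zeta(\cdot))$, with $a\in\mathbb R^n$ and $\zeta$ a measurable selection of $K$ on $[t_0,T]$, for which the arc
$$x(t)=a+\int_{t_0}^t\big((1+\theta)v+w\big)\,ds$$
satisfies $\|x-\bar x\|_\infty\le\varepsilon/2$. This space is complete for $d(z,\tilde z)=|a-\tilde a|+\|\zeta-\tilde\zeta\|_{L^1}$. The arcs $x$ are equi-Lipschitz, and $\|x-\tilde x\|_\infty\le C\,d(z,\tilde z)$.

Define the bounded continuous functionals
$$J(z)=V(T,\bar x(T))-V(t_0,a)+\int_{t_0}^T\big[(1+\theta)\ell+\sigma(t,\theta,-w)\big]dt,$$
$$P(z)=|x(T)-\bar x(T)|^2+\int_{t_0}^T\big[|x-y|^2+d_A(x)^2\big]dt,$$
and put $J_k=J+kP$. By optimality, $J_k(\bar z)=0$ at $\bar z=(x_0,\bar\zeta)$, where $\bar\zeta=(\bar x,\bar x',\bar\ell,0,0)$.

**Step 1.** *We show that $\inf_ZJ_k\to0$.* Let $\lambda>0$ be small, and let $z\in Z$ satisfy $d_A(x(\cdot))\le\lambda r/2$. For $|h|\le\lambda r/2$, the arc $\hat x=x+\lambda e+h$ lies in $\operatorname{int}A$ by (7), and $\|\hat x-\bar x\|_\infty<\varepsilon$. By Fubini's theorem we can choose $h$ so that $(t,\hat x(t))\in G$ for a.e. $t$. Then $(\alpha,\xi):=\nabla V(t,\hat x(t))$ belongs to $S_\varepsilon(t)$, so $\sigma(t,\theta,-w)\ge\theta\alpha-\langle\xi,w\rangle$. Using (5), we get
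$$\frac d{dt}V(t,\hat x)+(1+\theta)\ell+\sigma(t,\theta,-w)\ge(1+\theta)\big(\alpha+\langle\xi,v\rangle+\ell\big)+\lambda\langle\xi,e'\rangle\ge-Cc(t)|y-\hat x|-C\lambda .$$
Integration gives, with $C$ independent of $z$ and $\lambda$,
$$J(z)\ge-C\Big(\lambda+|x(T)-\bar x(T)|+\int_{t_0}^Tc\,|x-y|\,dt\Big). \tag{8}$$

Now take $z_k$ with $J_k(z_k)\le\min(0,\inf J_k+1/k)$. Since $J$ is bounded, $P(z_k)\to0$. Hence $x_k(T)\to\bar x(T)$, and $\int c|x_k-y_k|\to0$ by dominated convergence. Also $d_A(x_k)\to0$ uniformly, since the arcs are equi-Lipschitz. So (8) applies for large $k$ and gives $\liminf J_k(z_k)\ge-C\lambda$. Let $\lambda\to0$.

**Step 2.** *We reduce to a pointwise minimization.* Take $\delta\in(0,\varepsilon^2]$ so small that $d(z,\bar z)\le\delta$ implies $\|x-\bar x\|_\infty<\varepsilon/2$. Fix $k$ with $\inf J_k\ge-\delta^2$. Ekeland's principle gives $z=(a,\zeta)$ with $d(z,\bar z)\le\delta$ that minimizes $J_k+\delta\,d(\cdot,z)$.

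Select measurably a point $b(t)\in A$ nearest to $x(t)$. Define $p,\eta$ and $q=p+\eta$ by
$$p'=2k(x-y),\qquad\eta'=2k(x-b),\qquad\eta(t_0)=0,\qquad q(T)=-2k(x(T)-\bar x(T)).$$
For $\tilde z\in Z$ put $\Delta=\tilde x-x$. Using $d_A(\tilde x)\le|\tilde x-b|$ and expanding the squares, we find
$$kP(\tilde z)-kP(z)\le k\int_{t_0}^T\big(|x-\tilde y|^2-|x-y|^2\big)dt+\int_{t_0}^T\langle q',\Delta\rangle\,dt-\langle q(T),\Delta(T)\rangle+O\big(d(\tilde z,z)^2\big).$$
Integrate $\langle q',\Delta\rangle$ by parts, and set
$$\Lambda(t,\tilde\zeta)=(1+\tilde\theta)\big(\tilde\ell-\langle q(t),\tilde v\rangle\big)-\langle q(t),\tilde w\rangle+\sigma(t,\tilde\theta,-\tilde w)+k|x(t)-\tilde y|^2+\delta|\tilde\zeta-\zeta(t)| .$$
The minimality of $z$ then gives
$$\begin{aligned}0\le{}&V(t_0,a)-V(t_0,\tilde a)-\langle q(t_0),\tilde a-a\rangle+\delta|\tilde a-a|\\&+\int_{t_0}^T\big[\Lambda(t,\tilde\zeta(t))-\Lambda(t,\zeta(t))\big]dt+O\big(d(\tilde z,z)^2\big).\end{aligned}\tag{9}$$

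It follows that *$\zeta(t)$ minimizes $\Lambda(t,\cdot)$ on $K(t)$ for a.e. $t$.* Otherwise, some measurable selection of $K$ lowers $\Lambda$ by a fixed $\gamma>0$ on a set of positive measure. Substitute it for $\zeta$ on a subset of small measure $m>0$, keeping $a$. The result lies in $Z$, and (9) gives the absurd inequality $0\le-\gamma m+O(m^2)$.

**Step 3.** *We read off the conclusions.* Varying only $\tilde a$ in (9) gives (a), by Fermat's rule.

The assertion on $\eta'$ in (b) holds by construction, since $|b-\bar x|\le2|x-\bar x|\le\varepsilon$. To bound $p'$, compare $\zeta(t)$ with $(x(t),\tilde v,\tilde\ell,\theta,w)$, where $(\tilde v,\tilde\ell)\in F(t,x(t))$ is within $c|x-y|$ of $(v,\ell)$. This gives $k|x-y|^2\le4c(1+|q|)|x-y|$, which is the required bound.

Finally, by Chebyshev's inequality, $|\zeta(t)-\bar\zeta(t)|\le\varepsilon$ outside a set of measure at most $\delta/\varepsilon\le\varepsilon$. At such times the bounds on $|y-\bar x|$, $|\theta|$ and $|w|$ in $K(t)$ are inactive. Fermat's rule in $(y,v,\ell)$ gives the first inclusion in (c). In $(\theta,w)$ it gives the second, because the subgradients of $\sigma(t,\cdot)$ lie in $S_\varepsilon(t)$. □

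*Proof of Theorem 4.1.* Apply Lemma 4.2 with $T_j=t_0+j$ and $\varepsilon_j\le2^{-j}$, obtaining $p_j,\eta_j,q_j$. By the Borel–Cantelli lemma, for a.e. $t$ property (c) holds for all large $j$. Call $t$ *good* if the sequence $q_j(t)$ is bounded. By (c) almost every $t$ is good, and by (a) so is $t_0$.

**Step 1.** *Compactness.* Fix a good $T>t_0$, and take $e,r$ as in (7). For large $j$, (b) gives
$$r|\eta_j'|\le-\langle e,\eta_j'\rangle=\langle e,p_j'\rangle-\langle e,q_j'\rangle\qquad\text{a.e. on }[t_0,T].$$
For $[s,t]\subset[t_0,T]$ put $I_j=\int_s^t(|p_j'|+|\eta_j'|)$. Integrate by parts, and use (b), $c\ge1$ and $|q_j|\le|q_j(s)|+I_j$ on $[s,t]$. This gives
$$I_j\le C\big(|q_j(s)|+|q_j(t)|\big)+C\big(1+|q_j(s)|+I_j\big)\int_s^tc ,$$
with $C$ independent of $j,s,t$. Cut $[t_0,T]$ at finitely many good times into intervals with $C\int c\le1/2$. On each of them $I_j$ is bounded. So, on $[t_0,T]$, the norms $\|q_j\|_\infty$ and $\|\eta_j'\|_{L^1}$ are bounded, and $|p_j'|\le C_T\,c$.

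Along a diagonal subsequence, $p_j\to p$ locally uniformly and $p_j'\rightharpoonup p'$ in $L^1_{\rm loc}$. Moreover,
$$|\eta_j'|\,dt\to\mu,\qquad\eta_j'\,dt\to\nu\mu$$
against continuous functions with compact support in $[t_0,\infty)$, where $\nu$ is Borel and $|\nu|\le1$. Define $\eta$ and $q$ as in the statement. Then $q_j(t)\to q(t)$ at every $t>t_0$ that is not an atom of $\mu$.

**Step 2.** *Conditions* (i), (ii) *and transversality.* For $e_0\in\mathbb Q^n$, the set $O$ of times at which $e_0$ is inward at $\bar x(t)$ is relatively open. On each compact subset of $O$, (b) gives $\langle e_0,\eta_j'\rangle\le0$ for large $j$. Hence $\langle e_0,\nu\rangle\le0$ $\mu$-a.e. on $O$. Thus, for $\mu$-a.e. $t$, $\nu(t)$ is polar to all vectors inward at $\bar x(t)$. This proves (i).

For a.e. $t$ the sequence $p_j'(t)$ is bounded. By (c), each of its cluster points $r$ satisfies
$$(r,q(t),-1)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\bar x'(t),\bar\ell(t)).$$
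By Mazur's theorem and (3), $p'(t)$ lies in the convex hull of these cluster points for a.e. $t$. This proves (ii). Passing to the limit in (a) gives $-p(t_0)\in\partial_x^+V(t_0,x_0)$.

**Step 3.** *Maximality and sensitivity.* By (c) and (3), for a.e. $t$,
$$\big(\langle q(t),\bar x'(t)\rangle-\bar\ell(t),\,-q(t)\big)\in\bigcap_\varepsilon S_\varepsilon(t)=\operatorname{co}\Big\{\lim_i\nabla V(t,y_i):(t,y_i)\in G,\ y_i\to\bar x(t)\Big\}.$$
Each limit $(\alpha,\xi)$ on the right belongs to $\partial^0V(t,\bar x(t))$ and has $\xi\in\partial_x^0V(t,\bar x(t))$. By (5), it also satisfies $\alpha\ge\mathcal H(t,\bar x(t),-\xi)$. As $\mathcal H(t,\bar x(t),\cdot)$ is convex, this inequality passes to the convex hull, so
$$\langle q(t),\bar x'(t)\rangle-\bar\ell(t)\ge\mathcal H(t,\bar x(t),q(t)).$$
The reverse inequality is trivial. This proves (iv), and then (v) and the rest of (iii). □

## 5. The convex hull cannot be omitted

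The following construction is in the spirit of known incompatibilities between different nonsmooth calculi (cf. [5]).

**Example 1.** *There is a problem satisfying all the assumptions of Theorem 4.1, with $A$ a half-space in $\mathbb R^6$, for which no $p,\mu,\nu$ satisfy* (i), (ii), *$-p(t_0)\in\partial_x^+V(t_0,x_0)$ and $-q(t)\in\partial_x^0V(t,\bar x(t))$ a.e.*

The state is $(x,y,s,z)\in\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R$, and $A=\{s\ge0\}$. Transversality will leave five possible co-states, and five later time intervals will exclude them in turn.

Write $y=re^{i\vartheta}$, and let $\omega\in[0,\pi/5]$ be the distance from $\vartheta$ to $\pi+\frac{2\pi}5\mathbb Z$. For $s\ge0$ and $k=0,\dots,4$ put
$$P(y)=r\cos\big(\tfrac{2\pi}5-2\omega\big),\quad Q(y)=r\big(\tfrac12+2\omega\big),\quad h(y,s)=\frac{y^2}{|y|+s},\quad\xi_k=e^{4\pi ik/5},$$
with $h(0,0)=0$ and $h_0=h(\cdot,0)$. Then $0<P\le Q\le2r$ for $y\ne0$. The map $h$ is Lipschitz, and is $C^1$ for $s>0$. On the sector $|\vartheta-2\pi k/5|\le\pi/5$ we have $P=\langle\xi_k,h_0\rangle$.

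*The initial function.* Let $\varphi(x,y)=P(y)-12|x-h_0(y)|$. We claim that
$$(\xi,0)\in\partial^+\varphi(0,0)\ \Longrightarrow\ \xi\in\{\xi_0,\dots,\xi_4\}. \tag{10}$$
Let $(\xi,\zeta)$ be a Fréchet supergradient of $\varphi$ at $(x,y)$. Moving with $x-h_0(y)$ fixed shows that $\zeta$ is a Fréchet supergradient of $P-\langle\xi,h_0\rangle$ at $y$. This is impossible at $y=0$, since that function is positively homogeneous with positive mean on the unit circle. It is also impossible on an edge between two sectors, where $P$ has a convex corner. Inside the $k$th sector, $\zeta=Dh_0(y)^*(\xi_k-\xi)$. The singular values of $Dh_0$ are $1$ and $2$, so $|\xi-\xi_k|\le|\zeta|$. Taking limits gives (10).

*The intermediate functions.* We have $Q-\langle\xi_0,h_0\rangle=r\,a(\vartheta)$, where $a=\frac12+2\omega-\cos2\vartheta$ and $\vartheta\in[0,2\pi]$. If $|\vartheta-\pi|\ge\pi/5$, then $a\ge\frac12-\cos\frac{2\pi}5>0$. Otherwise $\omega=|\vartheta-\pi|$ and $a=\frac12+2\omega-\cos2\omega$, which has one zero $\omega=\beta\in(0,\pi/5)$, and this zero is simple. So $a$ and $a_0=\cos\beta+\cos\vartheta$ have the same sign everywhere, and the same two simple zeros $\pi\pm\beta$. Define the Lipschitz function
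$$E(y,s)=\min(r,s)\,a_0(\vartheta)+(r-s)_+\,a(\vartheta).$$

At points with $s>0$, the $y$-components of Clarke's gradients of $E$ have norm at least some fixed $\kappa>0$. Indeed, near $y=0$ we have $E=|y|\cos\beta+\operatorname{Re}y$. Elsewhere, the radial component of $\nabla_yE$ is $a_0$ or $a$, which settles the angles away from $\pi\pm\beta$. Near those two angles we use the angular component, which is a convex combination of $a_0'$ and $a'$.

Now put
$$g_k=\langle\xi_k,x\rangle+E(e^{-2\pi ik/5}y,s)-(11-2k)|x-h(y,s)|+C_ks,\qquad\psi=2|x|+C_5s .$$
At $s=0$ we have $g_k=Q+\langle\xi_k,x-h_0\rangle-(11-2k)|x-h_0|$. Therefore
$$\varphi\le g_0\le g_1\le\dots\le g_4\le\psi$$
at $s=0$. Choosing $C_0,\dots,C_5$ successively large, we make these inequalities hold on $A$, with all the functions nondecreasing in $s$.

For $s>0$, the $(x,y)$-component of a Clarke gradient of $g_k$ has the form $(\xi_k-w,\ \zeta+D_yh^*w)$ with $|\zeta|\ge\kappa$. As $D_yh$ is bounded,
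$$\text{these components stay at a positive distance from }(\xi_k,0). \tag{11}$$

*The control problem.* Let $W(t,\cdot)$ equal $\varphi$ on $[0,1]$, $g_k$ on $[2k+2,2k+3]$, $\psi$ at $t=12$, and $0$ on $[13,\infty)$. In the gaps, interpolate by convex combinations with smooth monotone weights that are flat at the endpoints. Extend $W$ to $s<0$ by replacing $s$ with $s_+$. Then $\partial_tW\ge0$ for $t\le12$. Take
$$x'=y'=0,\qquad s'=u_1,\qquad z'=u_2,\qquad L=u_2(-\partial_tW)+(1-u_2)(-\partial_tW)_+ .$$
Here $u_2\in\{0,1\}$, while $u_1\in\{-1,0,1\}$ for $t\le1$ and $u_1\in\{0,1\}$ for $t>1$. Hypothesis (h) holds, under either reading of (IPC′), because $L$ is continuous and $u_1=1$ is always available.

Along feasible processes, $\frac d{dt}W\ge\partial_tW\ge-L$, with equalities for $u=(0,1)$. Hence $V=W$ on $[0,\infty)\times A$. Start at time $0$ from $(0,0,1,0)$, with $\bar u=(-1,0)$ on $[0,1]$ and $\bar u=(0,0)$ afterwards. This process has cost $0=\varphi(0,0)$, so it is optimal.

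Suppose that $p,\mu,\nu$ have the stated properties. Distinct controls give distinct velocities. So, near the reference point, $\operatorname{Gr}F(t,\cdot)$ is the graph of $(f,L)(t,\cdot,\bar u(t))$. This map never depends on $y$, and it is constant for $t\le12$. By (i) and (ii), $q_y$ is constant on $[0,\infty)$ and $q_x$ is constant on $[0,12]$.

Since $V=0$ for $t\ge13$, the sensitivity relation forces $q_y\equiv0$. Transversality and (10) then give $-q_x=\xi_k$ on $[0,12]$ for some $k$. On $[2k+2,2k+3]$, where $V(t,\cdot)=g_k$, the sensitivity relation contradicts (11). □

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] V. Basco, P. Cannarsa and H. Frankowska, Necessary conditions for infinite horizon optimal control problems with state constraints, *Math. Control Relat. Fields*, **8** (2018), 535–555. Statements are quoted from the version hal-02126115v1.

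[3] P. Bettiol, H. Frankowska and R. B. Vinter, Improved sensitivity relations in state constrained optimal control, *Appl. Math. Optim.*, **71** (2015), 353–377.

[4] P. Bettiol and R. B. Vinter, Sensitivity interpretations of the costate variable for optimal control problems with state constraints, *SIAM J. Control Optim.*, **48** (2010), 3297–3317.

[5] A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.*, **45** (2007), 2054–2064.

[6] A. Cernea and H. Frankowska, A connection between the maximum principle and dynamic programming for constrained control problems, *SIAM J. Control Optim.*, **44** (2005), 673–703.

[7] F. H. Clarke, A decoupling principle in the calculus of variations, *J. Math. Anal. Appl.*, **172** (1993), 92–105.

[8] F. H. Clarke and R. B. Vinter, The relationship between the maximum principle and dynamic programming, *SIAM J. Control Optim.*, **25** (1987), 1291–1311.

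[9] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

[10] H. Frankowska and M. Mazzola, On relations of the adjoint state to the value function for optimal control problems with state constraints, *Nonlinear Differential Equations Appl.*, **20** (2013), 361–383.

[11] R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, *Nonlinear Anal.*, **3** (1979), 145–154.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] A. Seierstad, Necessary conditions for nonsmooth, infinite-horizon, optimal control problems, *J. Optim. Theory Appl.*, **103** (1999), 201–229.

[14] N. Tauchnitz, Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints, arXiv:2007.09692.

[15] R. B. Vinter, New results on the relationship between dynamic programming and the maximum principle, *Math. Control Signals Systems*, **1** (1988), 97–105.

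[16] R. B. Vinter and H. Zheng, The extended Euler–Lagrange condition for nonconvex variational problems, *SIAM J. Control Optim.*, **35** (1997), 56–77.
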